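\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{keyobservation}{Key observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\SV}{\operatorname{SV}}
\newcommand{\FGSV}{\operatorname{FGSV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\HG}{\mathcal{HG}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Approximation Guarantee\\ for the Faithful Group Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Faithful Group Shapley Value (FGSV) prices a group of data points in a way that regrouping cannot manipulate.
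Lee, Liu, Tang and Zhang showed that, for stable utilities, it can be approximated with nearly linearly many utility evaluations.
However, their proof requires two coefficient counts, a discrete Taylor theorem and a kurtosis estimate.
We give a proof that uses none of these.
Swapping two adjacent entries of a random ordering yields an exact formula for the quantity that they expand.
After that, a variance bound controls the bias, and one application of Hoeffding's inequality controls the noise.
The argument recovers their guarantee in full, has explicit constants, and removes the logarithmic factors from the evaluation count.
\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} is widely used to divide the performance of a learned model among its training points \cite{ghorbani,jia}.
When a provider owns many points, it is tempting to treat the provider as one player, but the provider may then profit from splitting into shell companies.
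Lee, Liu, Tang and Zhang \cite{lee} prevent this with the {\bf Faithful Group Shapley Value (FGSV)}, the total of the individual values in a group.
Subsequent work has studied other manipulations \cite{burnat}, Monte Carlo estimation of more general targets \cite{liu-eff}, and a population limit \cite{liu-density}.

There are three theorems in \cite{lee}, and we keep their numbering.
Theorem~\ref{thm:axioms} characterizes FGSV and follows quickly from Shapley's uniqueness theorem.
The main technical result is Theorem~\ref{thm:complexity}, an error and complexity guarantee for an algorithm that estimates FGSV directly.
It rests on the approximation formula in Theorem~\ref{thm:approx}.
The only proof of this guarantee known to us is the original one, which passes through five lemmas.

We give a shorter proof of Theorems~\ref{thm:approx} and~\ref{thm:complexity}.
The quantity to be approximated is, up to scaling, the covariance between a hypergeometric variable and a function of that variable.
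The original proof expands the function and estimates the remainder.
We use the fact that the covariance is \emph{exactly} a multiple of an average slope of the function, so that no expansion is needed.
Table~\ref{tab:compare} compares the two arguments.
Our only outside inputs are the mean and variance of the hypergeometric distribution and Hoeffding's inequality.
For completeness, we also prove Theorem~\ref{thm:axioms} from scratch, by a condensed form of the known argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{lee} & This paper\\
\midrule
Decomposition by size & Factorial coefficient count (Lemma 1) & Summation by parts\\
Passage to a slope & Interpolation, discrete Taylor theorem (Lemma 6) & One adjacent swap\\
Regularity of the slope & Coefficient count in a fourfold sum (Lemma 5) & Symmetry\\
Bias & Third absolute moment, via kurtosis & Variance\\
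Noise and cost & Hoeffding per average, union bounds (Lemmas 7, 8) & Hoeffding once\\
\bottomrule
\end{tabular}
\caption{The two proofs. Lemma numbers refer to \cite{lee}.}
\label{tab:compare}
\end{table}

The tools are classical.
Random orderings go back to Shapley \cite{shapley}, and the swap is an exchangeable pair in the sense of Stein \cite{stein}.
The resulting identity is a form of the Stein covariance identity for the hypergeometric distribution; see \cite{afendras,ernst}.
Its sum over coalition sizes also follows from efficiency and the formula for differences of Shapley values in \cite[Lemma~1]{jia}, a permutation version of which appears in \cite{si}.
The idea of averaging the stability assumption to bound second differences is due to \cite{lee}.
Our contribution is to show that the exact identity makes most of the original analysis unnecessary.

\section{Preliminaries: FGSV and its approximation algorithm}
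\label{sec:prelim}

{\bf Individual and group values.}
Index the data $z_1,\ldots,z_n\in\mathcal Z$ by $[n]$, and let $U(S)$ be the utility of the points indexed by $S$.
We abbreviate $S\cup\{i\}$ to $S+i$. Define
\begin{equation}
\SV(i):=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\{U(S+i)-U(S)\},
\qquad
\FGSV(S_0):=\sum_{i\in S_0}\SV(i).
\label{eq:sv}
\end{equation}
Fix a group $S_0$ of size $s_0$. The empty and full groups have values $0$ and $U([n])-U(\varnothing)$, so assume $0<s_0<n$ and put
\[
\alpha_0:=\frac{s_0}{n},\qquad
\kappa:=\frac{s_0(n-s_0)}{n(n-1)}=\frac{n}{n-1}\alpha_0(1-\alpha_0)\le 2\alpha_0(1-\alpha_0).
\]

{\bf Average utilities.}
Let $\sA_{s,k}:=\{S\subseteq[n]:|S|=s,\ |S\cap S_0|=k\}$.
When this class is non-empty, let $\mu_s(k)$ be the average of $U$ over it; in \cite{lee} this is written $\mu(k/s;s,s_0,n)$.
For $1\le s\le n-1$, the slope $\Delta\mu_s(k):=\mu_s(k+1)-\mu_s(k)$ is defined on the integer interval
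\[
I_s:=\big\{k:\max\{0,s+s_0-n\}\le k<\min\{s,s_0\}\big\}.
\]
This interval contains $s_1^*:=\lfloor s\alpha_0\rfloor$, because $0<s\alpha_0<\min\{s,s_0\}$ and $s\alpha_0-(s+s_0-n)=(n-s)(1-\alpha_0)>0$.
As in \cite{lee}, with $k$ running over the non-empty classes, set
\begin{equation}
\cT(s):=\sum_k p_s(k)\,c_s(k)\,\mu_s(k),
\label{eq:T}
\end{equation}
where
\[
p_s(k):=\frac{|\sA_{s,k}|}{\binom ns},\qquad
c_s(k):=\frac{n}{n-s}\Big(\frac ks-\frac{s_0}{n}\Big)=\frac ks-\frac{s_0-k}{n-s}\in[-1,1].
\]

{\bf Paired samples.}
The permutations of $[n]$ that preserve $S_0$ act transitively on $\sA_{s,k}$.
Hence a random member of $\sA_{s,k}$ whose law is invariant under them is uniform; we call this fact \emph{relabeling symmetry}.
The set
\[
\sB_{s,k}:=\{(R,i,j):R\in\sA_{s-1,k},\ i\in S_0\setminus R,\ j\in S_0^c\setminus R\}
\]
is non-empty exactly when $k\in I_s$.
For a uniform triple in it, relabeling symmetry shows that $R+i$ is uniform on $\sA_{s,k+1}$ and $R+j$ is uniform on $\sA_{s,k}$. Thus
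\begin{equation}
\ep[U(R+i)-U(R+j)]=\Delta\mu_s(k).
\label{eq:paired}
\end{equation}

{\bf The algorithm.}
Algorithm~\ref{alg} is the estimator of \cite{lee}, with one misprint corrected.
Their Eq.~(11) gives the base set $R$ size $s$, whereas their proof uses \eqref{eq:paired}, which requires size $s-1$.
Section~\ref{sec:examples} shows that the correction is needed.

\begin{algorithm}[ht]
\caption{The FGSV estimator of \cite{lee}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Group $S_0$ and positive integers $\bar s,m_1,m_2$. All draws are independent.
\FOR{$s=1,\ldots,n-1$}
\IF{$s<\bar s$}
\STATE For each non-empty $\sA_{s,k}$, average $U$ over $m_1$ uniform draws from it.
\STATE Obtain $\widehat\cT(s)$ by using these averages in place of $\mu_s(k)$ in \eqref{eq:T}.
\ELSE
\STATE Let $\widehat\cT(s)$ be $\kappa$ times the average of $U(R+i)-U(R+j)$ over $m_2$ uniform draws from $\sB_{s,s_1^*}$.
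\ENDIF
\ENDFOR
\RETURN $\widehat{\FGSV}(S_0):=\alpha_0\{U([n])-U(\varnothing)\}+\sum_{s=1}^{n-1}\widehat\cT(s)$.
\end{algorithmic}
\end{algorithm}

{\bf Two standard facts.}
Let $\HG(N,M,r)$ be the law of the number of marked items in $r$ draws without replacement from $N$ items, $M$ of which are marked.
For $N\ge1$, it has mean $rM/N$ and variance at most $r/4$.
Hoeffding's inequality \cite[Theorem~2]{hoeffding} states that independent variables with $|Y_l|\le a_l$ satisfy, for $t>0$,
\begin{equation}
\pr\Big(\Big|\sum_l(Y_l-\ep Y_l)\Big|\ge t\Big)\le 2e^{-t^2/(2V)},\qquad V:=\sum_l a_l^2.
\label{eq:hoeffding}
\end{equation}

\section{Our analysis}

\subsection{Axiomatic characterization}

We first recall why FGSV is the quantity of interest. This subsection is not used later.

\begin{definition}[Faithful valuation \cite{lee}]
A rule that assigns a number $\nu_{U,\Pi}(S)$ to each block $S$ of each partition $\Pi$ of $[n]$ is \emph{faithful} if it has the following properties.
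\begin{enumerate}
\item {\bf Null player.} A block $S$ receives $0$ if $U(B\cup A)=U(B)$ whenever $A\subseteq S$ and $B\cap A=\varnothing$.
\item {\bf Symmetry.} Blocks $S,S'$ receive equal values if some bijection $\sigma:S\to S'$ has $U(B\cup A)=U(B\cup\sigma(A))$ whenever $A\subseteq S$ and $B\cap(A\cup\sigma(A))=\varnothing$.
\item {\bf Linearity.} Each value is linear in $U$.
\item {\bf Efficiency.} The values of the blocks of a partition add up to $U([n])$.
\item {\bf Faithfulness.} A block has the same value in all partitions that contain it.
\end{enumerate}
\end{definition}

The first and fourth properties conflict for a non-zero constant utility, so the usual normalization $U(\varnothing)=0$ is understood in this subsection.

\begin{theorem}[\cite{lee}]
\label{thm:axioms}
FGSV is faithful, and no other rule is.
\end{theorem}

\subsection{An exact formula and the resulting approximation}

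Place the points in a uniformly random order. Let $P_s$ be the set of the first $s$ points, and let $X_s$ indicate that the $s$-th point lies in $S_0$.
Then $\FGSV(S_0)$ is the expectation of $\sum_sX_s\{U(P_s)-U(P_{s-1})\}$.

\begin{keyobservation}
Summation by parts produces the terms $\ep[(X_s-X_{s+1})U(P_s)]$, and these are the $\cT(s)$.
\end{keyobservation}

\begin{keyobservation}
The difference $X_s-X_{s+1}$ equals $1$ with probability $\kappa$, and swapping positions $s$ and $s+1$ reverses its sign.
\end{keyobservation}

Pairing each ordering with its swapped version therefore turns $\cT(s)$ into an average of paired differences.

\begin{lemma}
\label{lem:exact}
Let $K_s\sim\HG(n-2,s_0-1,s-1)$. For every utility $U$,
\[
\FGSV(S_0)=\alpha_0\{U([n])-U(\varnothing)\}+\sum_{s=1}^{n-1}\cT(s),
\qquad
\cT(s)=\kappa\,\ep\big[\Delta\mu_s(K_s)\big].
\]
\end{lemma}

So the bias of Algorithm~\ref{alg} comes solely from replacing $K_s$ by $s_1^*$.
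We bound it under the two assumptions of \cite{lee}.

\begin{assumption}[Boundedness]
\label{as:bounded}
Every dataset $\mathcal S$ has $|U(\mathcal S)|\le C$.
\end{assumption}

\begin{assumption}[Second-order stability]
\label{as:second}
For some $\upsilon>0$, every dataset $\mathcal S$ of size $s\ge1$ and all $z_1,z_1',z_2,z_2'\in\mathcal Z$ satisfy
\[
\big|U(\mathcal S\cup\{z_1,z_1'\})-U(\mathcal S\cup\{z_1,z_2\})-U(\mathcal S\cup\{z_1',z_2'\})+U(\mathcal S\cup\{z_2,z_2'\})\big|\le Cs^{-(3/2+\upsilon)}.
\]
\end{assumption}

Under these assumptions, $\Delta\mu_s$ changes by $O(s^{-(3/2+\upsilon)})$ per step.
On average, $K_s$ is at most $\sqrt s$ steps away from $s_1^*$.
Multiplying the two bounds gives the approximation formula.

\begin{theorem}[\cite{lee}, with an explicit constant]
\label{thm:approx}
Let Assumptions~\ref{as:bounded} and~\ref{as:second} hold, and put $L:=4\cdot3^{3/2+\upsilon}C$. For $1\le s\le n-1$,
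\[
\big|\cT(s)-\kappa\,\Delta\mu_s(s_1^*)\big|\le\kappa L s^{-(1+\upsilon)}.
\]
\end{theorem}

\subsection{Computational complexity}

An \emph{$(\epsilon,\delta)$-approximation} is an estimate whose error is at least $\epsilon$ with probability at most $\delta$; we take $\epsilon,\delta\in(0,1)$.
The noise of the paired samples is governed by the following condition.

\begin{definition}[Deletion stability]
The utility is \emph{$(b/s)$-deletion stable} if $|U(\mathcal S\cup\{z\})-U(\mathcal S)|\le b/s$ for every $s\ge1$, every dataset $\mathcal S$ of size $s-1$ and every $z\in\mathcal Z$.
\end{definition}

\begin{theorem}
\label{thm:complexity}
Let $U$ satisfy Assumptions~\ref{as:bounded} and~\ref{as:second} and be $(b/s)$-deletion stable.
For any $\bar s,m_1,m_2$, with probability at least $1-\delta$, the error $\mathcal E:=|\widehat{\FGSV}(S_0)-\FGSV(S_0)|$ of Algorithm~\ref{alg} satisfies
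\begin{equation}
\mathcal E\le C\sqrt{\frac{2\bar s\log(2/\delta)}{m_1}}
+4b\kappa\sqrt{\frac{\log(2/\delta)}{\bar s\,m_2}}
+\Big(1+\frac1\upsilon\Big)L\kappa\,\bar s^{-\upsilon}.
\label{eq:sharp}
\end{equation}
In particular, with an implied constant depending only on $C,b,\upsilon$,
\begin{equation}
\mathcal E\lesssim\bar s\sqrt{\frac{\log(n/\delta)}{m_1}}
+\alpha_0(1-\alpha_0)\sqrt{\frac{\log(n/\delta)}{m_2}}\,\log n
+\alpha_0(1-\alpha_0)\,\bar s^{-\upsilon}.
\label{eq:original}
\end{equation}
With suitable constants, the parameters
\begin{equation}
\bar s\asymp\epsilon^{-1/\upsilon},\quad
m_1\asymp\epsilon^{-\frac{4+2\upsilon}{\upsilon}}\log(n/\delta),\quad
m_2\asymp\max\big\{1,\epsilon^{-2}\alpha_0^2(1-\alpha_0)^2\log^3(n/\delta)\big\}
\label{eq:parameters}
\end{equation}
give an $(\epsilon,\delta)$-approximation. For fixed $\epsilon$ and $\delta$, it uses $O(n\max\{1,\alpha_0^2(1-\alpha_0)^2\log^3n\})$ utility evaluations, and a different choice of $m_1,m_2$ reduces this to $O(n)$.
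\end{theorem}

Bound \eqref{eq:original}, the parameters \eqref{eq:parameters} and the first evaluation count make up Theorem~3 of \cite{lee}.
Bound \eqref{eq:sharp} and the $O(n)$ count are stronger.
The gain comes from treating the output as one sum of independent terms: the squares of the bounds $b/s$ are summable, whereas adding the errors size by size costs a factor $\log n$.

\subsection{Examples that fix the reading of the statement}
\label{sec:examples}

We have followed the proof in \cite{lee} at two points where the printed statement differs from it.
The following examples show that both readings are necessary.
In each, $n$ is even, the data carry binary labels, $S_0$ consists of the $n/2$ points labeled one, and $U(\varnothing)=0$.
Both utilities are bounded by $1$ and constant on each $\sA_{s,k}$, so the algorithm has no noise.

{\bf The base set has size $s-1$.}
With base sets of size $s$, the step $s=n-1$ cannot be run, since it needs two further points.
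Skipping that step does not help.
The utility $U(S)=|S\cap S_0|/|S|$ is $(1/s)$-deletion stable and satisfies Assumption~\ref{as:second} for every $\upsilon$, with left side zero.
Here $\cT(s)=\kappa/s$, but base sets of size $s$ give $\widehat\cT(s)=\kappa/(s+1)$.
For $\bar s<n$, the total error telescopes to $\kappa/\bar s$.
This violates \eqref{eq:original} for $\upsilon=2$ when $\bar s$ is large and $m_1,m_2\to\infty$.

{\bf Second-order stability is assumed.}
Theorem~3 of \cite{lee} names only deletion stability, although it involves $\upsilon$ and its proof invokes both assumptions.
The utility $U(S)=\one\{|S\cap S_0|>|S|/2\}/|S|$ is $(2/s)$-deletion stable and has $\Delta\mu_s(k)=\one\{k=s_1^*\}/s$.
By Lemma~\ref{lem:exact}, the error is $\kappa\sum_{s=\bar s}^{n-1}\pr(K_s\ne s_1^*)/s$.
Since $K_s$ is symmetric about $(s-1)/2$, this probability is at least $1/2$ for even $s$.
For fixed $\bar s$, the error therefore diverges with $n$, however large $m_1$ and $m_2$ are.

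\section{Conclusion and discussion}

We derived the approximation guarantee for FGSV from one exact identity, one variance bound and one concentration inequality.
The identity also explains the factor $\frac{n}{n-1}\alpha_0(1-\alpha_0)$ in \cite{lee}: it is the probability that a given position in a random ordering holds a group member and the next position does not.

Second-order stability is used only to replace $K_s$ by $s_1^*$, and it can be dropped if one is willing to change the algorithm.
Let $H:=\sum_{s=1}^{n-1}1/s$ and draw $s$ with probability $1/(sH)$.
Then draw $i\in S_0$, $j\in S_0^c$ and an $(s-1)$-subset $R$ of $[n]\setminus\{i,j\}$ uniformly.
By Lemma~\ref{lem:exact} and \eqref{eq:paired}, the variable $\kappa Hs\{U(R+i)-U(R+j)\}$ has mean $\sum_s\cT(s)$, and deletion stability bounds its absolute value by $2b\kappa H$.
By \eqref{eq:hoeffding}, an average of $\lceil8b^2\kappa^2H^2\epsilon^{-2}\log(2/\delta)\rceil$ copies yields an $(\epsilon,\delta)$-approximation.
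Favoring small coalitions in this way is an earlier idea of Watson et al.\ \cite{watson}, who also discuss valuing sets of points.

\appendix
\section{Proofs}

Throughout, $\pi=(\pi_1,\ldots,\pi_n)$ is a uniformly random ordering of $[n]$, $P_s:=\{\pi_1,\ldots,\pi_s\}$ and $X_s:=\one\{\pi_s\in S_0\}$.
The weight of $S$ in \eqref{eq:sv} is the probability that $S$ is the set of predecessors of $i$. Hence, for every $S_0\subseteq[n]$,
\begin{equation}
\FGSV(S_0)=\ep\sum_{s=1}^nX_s\{U(P_s)-U(P_{s-1})\}.
\label{eq:order}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:axioms}}

\begin{proof}
{\bf Existence.}
FGSV is linear in $U$ and does not involve $\Pi$. It is efficient because the sum of \eqref{eq:order} over the blocks telescopes.
For $A=\{i\}$, the null player hypothesis makes every term of $\SV(i)$ vanish.
For $A=\{i\}$, the symmetry hypothesis makes $U$ invariant under exchanging $i$ and $\sigma(i)$, so $\SV(i)=\SV(\sigma(i))$.
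Summing over $i\in S$ gives these two axioms.

{\bf Uniqueness.}
By faithfulness, we may write $\nu_U(S)$ without naming a partition.
Apply efficiency to the partition into singletons, and to the partition obtained from it by merging the points of $S$.
Subtracting gives $\nu_U(S)=\sum_{i\in S}\nu_U(\{i\})$.
Following Shapley, consider $u_T(S):=\one\{T\subseteq S\}$ for $T\ne\varnothing$.
Null player, symmetry and efficiency force $\nu_{u_T}(\{i\})=\one\{i\in T\}/|T|$.
The $u_T$ form a basis of the utilities vanishing at $\varnothing$, since the matrix $(u_T(S))$ is unitriangular when the non-empty sets are listed by size.
Linearity now determines $\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}

\begin{proof}
Since $\ep X_1=\ep X_n=\alpha_0$, summation by parts in \eqref{eq:order} gives
\[
\FGSV(S_0)=\alpha_0\{U([n])-U(\varnothing)\}+\sum_{s=1}^{n-1}\ep\big[(X_s-X_{s+1})U(P_s)\big].
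\]
Given $P_s$, the point $\pi_s$ is uniform in $P_s$, and $\pi_{s+1}$ is uniform outside $P_s$.
So if $|P_s\cap S_0|=k$, then $\ep[X_s-X_{s+1}\mid P_s]=\frac ks-\frac{s_0-k}{n-s}=c_s(k)$.
As $P_s$ is a uniform $s$-subset, the $s$-th summand is $\cT(s)$. This proves the first identity.

The event $F:=\{X_s=1,\ X_{s+1}=0\}$ has probability $\kappa$.
Swapping $\pi_s$ and $\pi_{s+1}$ is a bijection from $F$ to $\{X_s=0,\ X_{s+1}=1\}$, and it replaces $P_s$ by $P_{s-1}+\pi_{s+1}$. Therefore
\[
\cT(s)=\kappa\,\ep\big[U(P_{s-1}+\pi_s)-U(P_{s-1}+\pi_{s+1})\,\big|\,F\big].
\]
Given $F$ and the pair $(\pi_s,\pi_{s+1})$, the set $P_{s-1}$ is a uniform $(s-1)$-subset of the other $n-2$ points, $s_0-1$ of which lie in $S_0$.
So, given $F$, the count $|P_{s-1}\cap S_0|$ has the law of $K_s$.
Given also that this count is $k$, the triple $(P_{s-1},\pi_s,\pi_{s+1})$ is uniform on $\sB_{s,k}$.
In particular $K_s\in I_s$, and \eqref{eq:paired} gives the second identity.
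\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
For $s=1$ we have $K_s=s_1^*=0$, and the error is zero by Lemma~\ref{lem:exact}. Let $2\le s\le n-1$.

{\bf The slope changes slowly.}
Suppose $k,k+1\in I_s$, so that $0\le k\le s-2$, $k+2\le s_0$ and $s-k\le n-s_0$.
We can then draw uniformly a set $Q\in\sA_{s-2,k}$, distinct points $i,i'\in S_0\setminus Q$ and distinct points $j,j'\in S_0^c\setminus Q$.
By relabeling symmetry, the four utilities in
\[
D:=U(Q+i+i')-U(Q+i+j)-U(Q+i'+j')+U(Q+j+j')
\]
have means $\mu_s(k+2)$, $\mu_s(k+1)$, $\mu_s(k+1)$ and $\mu_s(k)$.
For $s\ge3$, Assumption~\ref{as:second} and $s-2\ge s/3$ give $|D|\le C(s/3)^{-(3/2+\upsilon)}$.
For $s=2$, Assumption~\ref{as:bounded} gives $|D|\le4C$. In both cases,
\begin{equation}
|\Delta\mu_s(k+1)-\Delta\mu_s(k)|=|\ep D|\le Ls^{-(3/2+\upsilon)}.
\label{eq:lipschitz}
\end{equation}

{\bf The count is close to $s_1^*$.}
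We have
\[
\ep K_s=\frac{s-1}{n-2}(s_0-1)\le\frac{s}{n-1}(s_0-1)\le s\alpha_0.
\]
The same bound for $S_0^c$ reads $s-1-\ep K_s\le s(1-\alpha_0)$.
Thus $\ep K_s$ lies in $[s\alpha_0-1,s\alpha_0]$, as does $s_1^*$, and
\[
\ep(K_s-s_1^*)^2\le\operatorname{Var}(K_s)+1\le\frac{s-1}{4}+1\le s.
\]

{\bf Conclusion.}
Both $K_s$ and $s_1^*$ lie in the interval $I_s$. By Lemma~\ref{lem:exact}, \eqref{eq:lipschitz} and Cauchy--Schwarz,
\[
\big|\cT(s)-\kappa\Delta\mu_s(s_1^*)\big|\le\kappa Ls^{-(3/2+\upsilon)}\,\ep|K_s-s_1^*|\le\kappa Ls^{-(1+\upsilon)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}

\begin{proof}
We use twice the integral comparison $\sum_{s\ge\bar s}s^{-(1+a)}\le(1+1/a)\bar s^{-a}$, valid for $a>0$.

{\bf Bias.}
For $s<\bar s$, the estimate $\widehat\cT(s)$ is unbiased. For $s\ge\bar s$, its mean is $\kappa\Delta\mu_s(s_1^*)$ by \eqref{eq:paired}.
By Lemma~\ref{lem:exact} and Theorem~\ref{thm:approx}, the absolute bias of the output is at most $(1+1/\upsilon)L\kappa\bar s^{-\upsilon}$.

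{\bf Noise.}
The output is a constant plus one independent term per draw.
A draw from $\sA_{s,k}$ contributes at most $Cp_s(k)/m_1$ in absolute value.
A draw from $\sB_{s,s_1^*}$ contributes at most $2b\kappa/(sm_2)$, since $U(R+i)$ and $U(R+j)$ are both within $b/s$ of $U(R)$.
As $\sum_kp_s(k)^2\le1$, the squares of these bounds add up to
\[
V\le\frac{C^2\bar s}{m_1}+\frac{4b^2\kappa^2}{m_2}\sum_{s\ge\bar s}\frac1{s^2}\le\frac{C^2\bar s}{m_1}+\frac{8b^2\kappa^2}{\bar s\,m_2}.
\]
By \eqref{eq:hoeffding}, the output is within $\sqrt{2V\log(2/\delta)}$ of its mean with probability at least $1-\delta$.
Adding the bias proves \eqref{eq:sharp}.
Since $\bar s\ge1$, $n\ge2$ and $\kappa\le2\alpha_0(1-\alpha_0)$, bound \eqref{eq:original} follows term by term.

{\bf Cost.}
Each term of \eqref{eq:sharp} is at most $\epsilon/4$ once, with large enough constants,
\begin{equation}
\bar s\gtrsim\epsilon^{-1/\upsilon},\qquad
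m_1\gtrsim\bar s\,\epsilon^{-2}\log(2/\delta),\qquad
m_2\gtrsim\kappa^2\epsilon^{-2}\log(2/\delta).
\label{eq:sufficient}
\end{equation}
The parameters \eqref{eq:parameters} meet these conditions.
There are at most $s+1$ non-empty classes of size $s$, so the algorithm makes at most $2+\bar s^2m_1+2nm_2$ evaluations.
For fixed $\epsilon$ and $\delta$, substituting \eqref{eq:parameters} gives $O(n\max\{1,\alpha_0^2(1-\alpha_0)^2\log^3n\})$.
Finally, since $\kappa\le1$, conditions \eqref{eq:sufficient} can be met by parameters that do not depend on $n$, and then the count is $O(n)$.
\end{proof}

\begin{remark}
Like the proof in \cite{lee}, this argument also gives \eqref{eq:original} if draws are independent only within each average.
By Hoeffding's lemma, the centered contribution $Z_a$ of one average satisfies $\ep e^{\lambda Z_a}\le e^{\lambda^2\sigma_a^2/2}$ for all real $\lambda$, where $\sigma_a$ is $Cp_s(k)/\sqrt{m_1}$ or $2b\kappa/(s\sqrt{m_2})$.
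Put $\sigma:=\sum_a\sigma_a\le C\bar s/\sqrt{m_1}+2b\kappa(1+\log n)/\sqrt{m_2}$.
Convexity with weights $\sigma_a/\sigma$ gives $\ep e^{\lambda\sum_aZ_a}\le e^{\lambda^2\sigma^2/2}$.
By Markov's inequality, the noise is at most $\sigma\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$.
\end{remark}

\end{document}
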